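\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,textwidth=170mm,textheight=672pt,centering]{geometry}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\LGP}{\mathcal L^{\mathrm{GP}}_G}

\begin{document}

\begin{center}
{\large\bfseries Vanishing Dispersion in a Nonnegative Factor Model:\\
A Short Proof of the Large-$G$ Limit\par}
\vspace{0.4em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A latent factor model fitted by variational inference balances reconstruction of the data against agreement with a prior. For nonnegative factors with rectified Gaussian process amplitudes, \citet{li2026} describes this balance as the inverse dispersion $G$ grows, with the data fixed, the smoothing width proportional to $1/G$, and the amplitude-noise variance optimized. Fits within $o(G)$ of the best evidence lower bound approach global solutions of Kullback--Leibler nonnegative matrix factorization. Their limiting prior covariance also maximizes a noiseless Gaussian likelihood at a completion of the amplitudes. This second conclusion requires a covariance that is optimal to within $o(1)$ in a family closed under rescaling, and a convergent subsequence whose limit has positive component weights and a nonsingular covariance in the family. We give a short, self-contained proof of both theorems under their original assumptions. The main step evaluates the factorization objective at the squared means of the square roots of the amplitudes. It bounds a weighted sum of the variances of these square roots by the optimality gap, and so handles zero and positive amplitudes together. The proof needs no stationarity conditions, Gaussian tail estimates, or formulas for rectified Gaussian moments.
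\end{abstract}
\noindent\textbf{Keywords:} Evidence lower bound; Gaussian process; Jensen's inequality; nonnegative matrix factorization; variational inference.

\section{Introduction}\label{sec:intro}

Daily streamflow, rainfall and similar nonnegative responses often arrive as long vectors observed under a small number of conditions. One way to predict them is to compute a nonnegative matrix factorization (NMF) and then fit a Gaussian process (GP) to the resulting amplitudes. Another is to fit the factorization and the GP together. \citet{li2026} takes the joint approach by maximizing an evidence lower bound (ELBO), in which an inverse dispersion $G$ weights reconstruction against the GP prior.

The two theorems of that paper relate the approaches as $G\to\infty$, when the smoothing near zero vanishes and the amplitude noise is optimized. The first says that nearly optimal joint fits approach global solutions of NMF under the generalized Kullback--Leibler (KL) loss. The second concerns convergent subsequences with positive limiting weights, whose prior covariances are nearly optimal in a family closed under rescaling and have a nonsingular limit in that family. Along them, the posterior variances vanish and the prior covariance becomes a maximum likelihood estimate for a completion of the right factor. This paper gives a short proof of both theorems.

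A direct argument meets two obstacles, both caused by amplitudes near zero. The first arises in showing that the variances vanish. Replacing a random amplitude $V$ by its mean in the ELBO leaves the Jensen gap $\log\E V-\E\log V$, multiplied by the amount of data allocated to that amplitude. This product gives no control where the allocation vanishes. Using it would require information about the limiting allocations and a separate argument for inactive amplitudes.

We replace $V$ by $(\E\sqrt V)^2$ instead (Section~\ref{sec:bounds}). The gap then appears in the linear part of the ELBO, where it equals $\Var\sqrt V$ times the component weight. Allocations drop out, and Chebyshev's inequality applies to all entries in the same way.

The second obstacle arises in showing that the ELBO can approach the optimal factorization value. The expected log amplitude contains the logarithm of the smoothing width, which diverges. We use a trial posterior whose standard deviation equals that width. The two scales cancel in a pointwise bound, so dominated convergence applies without any tail estimate.

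We first define the two objectives (Section~\ref{sec:model}) and then state the bound and the theorems (Section~\ref{sec:limit}). Complete proofs follow the main text (Supplement~\ref{sec:proofs}). They use the definitions of \citet{li2026} and none of that paper's results.

\paragraph{Related work.}
The model and Theorems~\ref{thm:factor} and~\ref{thm:gp} are due to \citet[Section~5.2]{li2026}, who defers the proofs to a supplement (Section~S3 there). We know of no other proof. That supplement was not available to us, so we cannot compare the two arguments step by step, and some steps may coincide. Two of our steps have counterparts in Li's main text. Our bound \eqref{eq:pointwise} extends the coupling bound of Section~4.1 there, and our comparison of a covariance with its double is a coarse form of the variance update in Proposition~1 there.

The inequalities we combine are known. The allocation bound for KL-NMF underlies the algorithm of \citet{lee2001}, its alternating minimization form in \citet{finesso2006}, and its probabilistic form in \citet{cemgil2009}. \citet{finesso2006} also prove that a global solution exists. \citet{schein2015} discuss how arithmetic and geometric expectations replace point estimates in variational Poisson factorization. The idea of inserting $(\E\sqrt V)^2$ between the geometric and arithmetic means, which shows that they differ by at least $\Var\sqrt V$, is from \citet{aldaz2009}; see \citet{pinelis2015} for exact bounds. Our contribution is to use it inside the ELBO. Matching a general bound with a sequence of concentrating Gaussians is the usual method for limits of Gaussian variational approximations \citep{lu2017,wang2019}.

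\section{Model and objectives}\label{sec:model}

Throughout, the rank $P\ge1$ and the data $Y=(y_{tn})\in[0,\infty)^{T\times N}$ are fixed, with total $S=\sum_{t,n}y_{tn}>0$. We also fix $\delta>0$ and a nonempty family $\mathcal K$ of positive definite $PN\times PN$ matrices, and we put $\delta_G=\delta/G$. Vectors in $\R^{PN}$ are indexed by pairs $(p,n)$, the operator $\operatorname{vec}$ stacks a $P\times N$ matrix in the same order, and $a_+=\max(a,0)$ acts entrywise. We set $\log0=-\infty$ and omit any logarithmic term whose coefficient is zero.

\subsection{The KL-NMF objective}

Let $\mathcal D$ be the set of pairs $(W,A)\in[0,\infty)^{T\times P}\times[0,\infty)^{P\times N}$ in which each column of $W$ sums to one. For such a pair, $\|A\|_1:=\sum_{p,n}a_{pn}=\sum_{t,n}(WA)_{tn}$. Define
\begin{equation}\label{eq:nmf}
L_Y(W,A)=\sum_{t,n}y_{tn}\log(WA)_{tn}-\|A\|_1,\qquad L_Y^*=\sup_{\mathcal D}L_Y.
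\end{equation}
This is the negative generalized KL loss, without the terms that depend only on $Y$. A global KL-NMF solution is a pair attaining $L_Y^*$. The function $L_Y$ is continuous from $\mathcal D$ to $[-\infty,\infty)$ and finite at pairs with positive entries. Since $(WA)_{tn}\le\|A\|_1$,
\begin{equation}\label{eq:coercive}
L_Y(W,A)\le S\log\|A\|_1-\|A\|_1.
\end{equation}
Hence $L_Y^*$ is finite, and any sequence in $\mathcal D$ along which $L_Y$ has a finite limit is bounded.

\subsection{Smoothed amplitudes and the evidence lower bound}

A \emph{fit} consists of the following variables:
\begin{itemize}
\item a nonnegative $T\times P$ matrix $W$ with unit column sums, and weights $\Lambda=\diag(\lambda_1,\ldots,\lambda_P)$ with $\lambda_p\ge0$ and $\sum_p\lambda_p=1$;
\item allocation probabilities $r_{tpn}\ge0$ with $\sum_pr_{tpn}=1$;
\item a latent posterior $N(\bm\mu,\Sigma)$ on $\R^{PN}$ with $\Sigma\succ0$, an amplitude-noise variance $\sigma_v^2\ge0$, and a prior covariance $K\in\mathcal K$.
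\end{itemize}
The amplitude $V_{pn}$ is the latent value plus Gaussian noise, replaced by a uniform draw from $(0,\delta_G)$ whenever this sum is at most $\delta_G$. Only its marginal distribution enters the ELBO. We can therefore represent it, for all $G$ at once, through independent variables $Z\sim N(0,1)$ and $\xi\sim\operatorname{Uniform}(0,1)$. With $s_{pn}=(\Sigma_{pn,pn}+\sigma_v^2)^{1/2}>0$, let
\begin{equation}\label{eq:amplitude}
\zeta_{pn}=\mu_{pn}+s_{pn}Z,\qquad
V_{pn}=\begin{cases}\zeta_{pn},&\zeta_{pn}>\delta_G,\\ \delta_G\xi,&\zeta_{pn}\le\delta_G.\end{cases}
\end{equation}
The values $V_{pn}$ and $(\zeta_{pn})_+$ are either equal or both in $[0,\delta_G]$, and the positive part is 1-Lipschitz. Thus
\begin{equation}\label{eq:pointwise}
V_{pn}\ge\delta_G\xi,\qquad |V_{pn}-(\mu_{pn})_+|\le\delta_G+s_{pn}|Z|.
\end{equation}
In particular, $V_{pn}$ and $\log V_{pn}$ are integrable. We write $\bar V=(\E V_{pn})$ for the matrix of mean amplitudes.

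The ELBO $\mathcal L_G$ of a fit, again without the terms that do not depend on the fit, is given by
\begin{equation}\label{eq:elbo}
\frac{\mathcal L_G}{G}
=\sum_{t,p,n}y_{tn}r_{tpn}\Big\{\log\frac{w_{tp}\lambda_p}{r_{tpn}}+\E\log V_{pn}\Big\}
-\sum_{p,n}\lambda_p\E V_{pn}
-\frac1G\KL\{N(\bm\mu,\Sigma)\Vert N(0,K)\}.
\end{equation}
This is the objective of \citet[equation~(13) and Proposition~2]{li2026}, after using $\sum_tw_{tp}=1$. Its Gaussian divergence is nonnegative and equals $-\LGP(K)-\frac12\log|\Sigma|-PN/2$, where
\begin{equation}\label{eq:gp}
\LGP(K)=-\tfrac12\log|K|-\tfrac12\tr\{K^{-1}(\Sigma+\bm\mu\bm\mu^\top)\}
\end{equation}
is the objective for the prior covariance. Let $\mathcal L_G^*$ be the supremum of $\mathcal L_G$ over all fits.

\section{Vanishing dispersion}\label{sec:limit}

\subsection{Comparing the two objectives}\label{sec:bounds}

The ELBO involves random amplitudes, whereas $L_Y$ takes a deterministic right factor. We compare them at two summaries of each amplitude, $\E V_{pn}$ and $(\E\sqrt{V_{pn}})^2$.

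\begin{proposition}[Mean and variance bounds]\label{prop:bounds}
For every $G>0$ and every fit,
\begin{align}
\mathcal L_G/G&\le L_Y(W,\Lambda\bar V),\label{eq:mean}\\
\sum_{p,n}\lambda_p\Var\sqrt{V_{pn}}&\le L_Y^*-\mathcal L_G/G.\label{eq:variance}
\end{align}
\end{proposition}

By \eqref{eq:mean}, a fit whose scaled ELBO is close to $L_Y^*$ has nearly optimal mean factors. By \eqref{eq:variance}, its amplitudes are also nearly deterministic in every component of appreciable weight, whether or not any data are allocated to them. The proof is in Supplement~\ref{sec:proof-bounds}.

\subsection{Limits of the factors and the GP fit}

We now take one fit for each $G$ in a sequence tending to infinity, and mark its variables with the subscript $G$. The symbols $\mathcal L_G$ and $\LGP$ refer to this fit. The fits need not come from any particular algorithm. Our $\bar V_G$ is written $V_G$ in \citet{li2026}.

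\begin{theorem}[Limit of the factors; Li's Theorem 1]\label{thm:factor}
In the setting of Section~\ref{sec:model}, suppose that $\mathcal L_G^*-\mathcal L_G=o(G)$. Then
\begin{equation}\label{eq:factor-limit}
\mathcal L_G/G\longrightarrow L_Y^*,\qquad L_Y(W_G,\Lambda_G\bar V_G)\longrightarrow L_Y^*.
\end{equation}
The pairs $(W_G,\Lambda_G\bar V_G)$ are bounded, so they have a convergent subsequence, and each of their subsequential limits is a global KL-NMF solution.
\end{theorem}

An error of size $o(G)$ in the ELBO is too coarse to determine the prior covariance. The second theorem therefore assumes a finer accuracy for that variable. Let $\phi_K$ denote the density of $N(0,K)$.

\begin{theorem}[Limit of the GP fit; Li's Theorem 2]\label{thm:gp}
In addition to the assumptions of Theorem~\ref{thm:factor}, let $cK\in\mathcal K$ for all $c>0$ and $K\in\mathcal K$, and let
\begin{equation}\label{eq:gap}
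\sup_{K\in\mathcal K}\LGP(K)-\LGP(K_G)\longrightarrow0.
\end{equation}
Take any subsequence along which $(W_G,\Lambda_G,\bar V_G,K_G)\to(W_\infty,\Lambda_\infty,V_\infty,K_\infty)$, where $\Lambda_\infty$ has a positive diagonal and $K_\infty\in\mathcal K$. Along it, $\bm\mu_G$ is bounded, $\Sigma_G\to0$ and $\sigma_{v,G}^2\to0$. Moreover, each limit point $\bm f^\dagger$ of these means obeys
\begin{equation}\label{eq:gp-limit}
(\bm f^\dagger)_+=\operatorname{vec}(V_\infty),\qquad
K_\infty\in\argmax_{K\in\mathcal K}\log\phi_K(\bm f^\dagger).
\end{equation}
\end{theorem}

The vector $\bm f^\dagger$ completes the limiting amplitudes by placing a nonpositive number at each of their zeros. Theorem~\ref{thm:factor} follows from \eqref{eq:mean} and one trial fit (Supplement~\ref{sec:proof-factor}). For Theorem~\ref{thm:gp}, comparing $K_G$ with $2K_G$ bounds the posterior means, and \eqref{eq:variance} then forces the variances to zero (Supplement~\ref{sec:proof-gp}).

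\subsection{Discussion}

The proofs show how much of each assumption is needed. The smoothing schedule enters only through $\delta_G\to0$ and $\log(1/\delta_G)=o(G)$. Closure under rescaling enters only through $2K_G\in\mathcal K$. Both theorems therefore hold under these weaker conditions.

Positivity of the limiting weights is used once, to divide by $\lambda_p$ in \eqref{eq:variance}, and it cannot be removed. Take $T=N=1$, $P=2$, $y_{11}=1$ and $\mathcal K=\{cI:c>0\}$. Give all weight and all allocation to the first component, and set $\bm\mu_G=(1,0)^\top$, $\Sigma_G=\diag(\delta_G^2,1)$, $\sigma_{v,G}^2=0$ and $K_G=(1+\delta_G^2/2)I$. The calculation in Supplement~\ref{sec:proof-factor} gives $\mathcal L_G/G\to-1=L_Y^*$. The gap in \eqref{eq:gap} is zero, $K_G\to I$, and $\bar V_G$ converges, yet $\Sigma_G\not\to0$.

\bigskip
\begin{center}{\large\bfseries Supplement}\end{center}
\setcounter{section}{0}
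\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

\subsection{Mean and variance bounds}\label{sec:proof-bounds}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Let $U=(u_{pn})$ be any matrix with positive entries such that $\E\log V_{pn}\le\log u_{pn}$. For each $(t,n)$, concavity of the logarithm gives
\[
\sum_pr_{tpn}\Big\{\log\frac{w_{tp}\lambda_p}{r_{tpn}}+\E\log V_{pn}\Big\}
\le\sum_pr_{tpn}\log\frac{w_{tp}\lambda_pu_{pn}}{r_{tpn}}
\le\log(W\Lambda U)_{tn}.
\]
Inserting this in \eqref{eq:elbo} and dropping the nonnegative divergence, we obtain
\[
\mathcal L_G/G\le L_Y(W,\Lambda U)-\sum_{p,n}\lambda_p(\E V_{pn}-u_{pn}).
\]
Jensen's inequality for $V_{pn}$ allows the choice $u_{pn}=\E V_{pn}$, which gives \eqref{eq:mean}. Jensen's inequality for $\sqrt{V_{pn}}$ allows $u_{pn}=(\E\sqrt{V_{pn}})^2$. Then $\E V_{pn}-u_{pn}=\Var\sqrt{V_{pn}}$, and $L_Y(W,\Lambda U)\le L_Y^*$ gives \eqref{eq:variance}.
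\end{proof}

\subsection{Limit of the factors}\label{sec:proof-factor}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Fix $K\in\mathcal K$ and a pair $(W,A)\in\mathcal D$ with positive entries. Define a trial fit with these $W$ and $K$ by
\[
\lambda_p=\frac1P,\qquad r_{tpn}=\frac{w_{tp}a_{pn}}{(WA)_{tn}},\qquad
\mu_{pn}=Pa_{pn},\qquad \Sigma=\delta_G^2I,\qquad \sigma_v^2=0.
\]
By \eqref{eq:pointwise}, $|V_{pn}-\mu_{pn}|\le\delta_G(1+|Z|)$, so $V_{pn}\to\mu_{pn}$ pointwise and in mean. Once $\delta_G\le\mu_{pn}$, both $V_{pn}$ and $\mu_{pn}$ are at least $\delta_G\xi$. Hence
\[
|\log V_{pn}-\log\mu_{pn}|
=\log\Big(1+\frac{|V_{pn}-\mu_{pn}|}{\min(V_{pn},\mu_{pn})}\Big)
\le\log\Big(1+\frac{1+|Z|}{\xi}\Big)
\le\log(2+|Z|)-\log\xi.
\]
The last expression is integrable and free of $G$, so $\E\log V_{pn}\to\log\mu_{pn}$ by dominated convergence. In \eqref{eq:elbo}, each term in braces thus tends to $\log(WA)_{tn}$, and the second sum tends to $\|A\|_1$. The divergence is $PN\log(1/\delta_G)+O(1)=o(G)$. The value of \eqref{eq:elbo} at the trial fit therefore tends to $L_Y(W,A)$.

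Pairs with positive entries are dense in $\mathcal D$ and $L_Y$ is continuous, so $\liminf\mathcal L_G^*/G\ge L_Y^*$. For the fits in the theorem, $\mathcal L_G^*-\mathcal L_G=o(G)$ and \eqref{eq:mean} now give
\[
L_Y^*-o(1)\le\mathcal L_G/G\le L_Y(W_G,\Lambda_G\bar V_G)\le L_Y^*,
\]
which proves \eqref{eq:factor-limit}. The pairs $(W_G,\Lambda_G\bar V_G)$ are bounded by \eqref{eq:coercive}. Their subsequential limits lie in the closed set $\mathcal D$ and attain $L_Y^*$ by continuity.
\end{proof}

\subsection{Limit of the GP fit}\label{sec:proof-gp}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
All limits are along the given subsequence. Put $M_G=\Sigma_G+\bm\mu_G\bm\mu_G^\top$. Since $2K_G\in\mathcal K$, assumption \eqref{eq:gap} gives
\[
\tfrac14\tr(K_G^{-1}M_G)-\tfrac12PN\log2=\LGP(2K_G)-\LGP(K_G)\le o(1).
\]
The operator norm $\|K_G\|$ converges, so the means are bounded:
\[
\|\bm\mu_G\|^2\le\|K_G\|\,\bm\mu_G^\top K_G^{-1}\bm\mu_G\le\|K_G\|\tr(K_G^{-1}M_G)=O(1).
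\]

Fix $(p,n)$. Write $V,\zeta,\mu,s$ for the quantities in \eqref{eq:amplitude} at this entry, which depend on $G$, and let $v=(V_\infty)_{pn}\ge0$. The weight $\lambda_{p,G}$ has a positive limit, so \eqref{eq:variance} and \eqref{eq:factor-limit} give $\Var\sqrt V\to0$. Also $\E\sqrt V\le\sqrt{\E V}\to\sqrt v$. Chebyshev's inequality then gives $\Pr(\sqrt V>\sqrt{v+1})\to0$. When $\delta_G\le1$, this event is the same as $\zeta>v+1$. Therefore
\[
\Pr\Big(Z>\frac{v+1-\mu}{s}\Big)\longrightarrow0,
\qquad\text{that is,}\qquad
\frac{v+1-\mu}{s}\longrightarrow+\infty.
\]
The numerator is bounded, so $s\to0$. By \eqref{eq:pointwise}, $|\E V-\mu_+|\le\delta_G+s\to0$, so $\mu_+\to v$. As the entry was arbitrary, $\sigma_{v,G}^2\to0$, $\tr\Sigma_G\to0$ and $(\bm\mu_G)_+\to\operatorname{vec}(V_\infty)$. Since $\Sigma_G\succ0$, we also have $\Sigma_G\to0$.

Finally, let $\bm\mu_G\to\bm f^\dagger$ along a further subsequence. Then $(\bm f^\dagger)_+=\operatorname{vec}(V_\infty)$ and $M_G\to\bm f^\dagger(\bm f^\dagger)^\top$. For each fixed $K\in\mathcal K$, assumption \eqref{eq:gap} gives $\LGP(K)\le\LGP(K_G)+o(1)$. Both sides converge, by \eqref{eq:gp} and $K_G\to K_\infty\succ0$. Subtracting $\frac12PN\log(2\pi)$ from the two limits yields $\log\phi_K(\bm f^\dagger)\le\log\phi_{K_\infty}(\bm f^\dagger)$, which completes the proof of \eqref{eq:gp-limit}.
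\end{proof}

\begin{thebibliography}{9}

\bibitem[Aldaz(2009)]{aldaz2009}
Aldaz, J.~M. (2009).
Self-improvement of the inequality between arithmetic and geometric means.
\emph{Journal of Mathematical Inequalities}, 3, 213--216. arXiv:0807.1788.

\bibitem[Cemgil(2009)]{cemgil2009}
Cemgil, A.~T. (2009).
Bayesian inference for nonnegative matrix factorisation models.
\emph{Computational Intelligence and Neuroscience}, 2009, 785152.

\bibitem[Finesso and Spreij(2006)]{finesso2006}
Finesso, L. and Spreij, P. (2006).
Nonnegative matrix factorization and I-divergence alternating minimization.
\emph{Linear Algebra and its Applications}, 416, 270--287. arXiv:math/0412070.

\bibitem[Lee and Seung(2001)]{lee2001}
Lee, D.~D. and Seung, H.~S. (2001).
Algorithms for non-negative matrix factorization.
\emph{Advances in Neural Information Processing Systems}, 13, 556--562.

\bibitem[Li(2026)]{li2026}
Li, J. (2026).
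Nonnegativity shapes predictive uncertainty: Complementary model fits and quantile construction.
arXiv:2611.00695.

\bibitem[Lu et~al.(2017)]{lu2017}
Lu, Y., Stuart, A.~M. and Weber, H. (2017).
Gaussian approximations for probability measures on $\R^d$.
\emph{SIAM/ASA Journal on Uncertainty Quantification}, 5, 1136--1165. arXiv:1611.08642.

\bibitem[Pinelis(2015)]{pinelis2015}
Pinelis, I. (2015).
Exact upper and lower bounds on the difference between the arithmetic and geometric means.
\emph{Bulletin of the Australian Mathematical Society}, 92, 149--158. arXiv:1503.00345.

\bibitem[Schein et~al.(2015)]{schein2015}
Schein, A., Paisley, J., Blei, D.~M. and Wallach, H. (2015).
Bayesian Poisson tensor factorization for inferring multilateral relations from sparse dyadic event counts.
\emph{Proceedings of the 21st ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}. arXiv:1506.03493.

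\bibitem[Wang and Blei(2019)]{wang2019}
Wang, Y. and Blei, D.~M. (2019).
Frequentist consistency of variational Bayes.
\emph{Journal of the American Statistical Association}, 114, 1147--1161. arXiv:1705.03439.

\end{thebibliography}

\end{document}
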